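# Minimax Rates for Label Compression in Multi-label Multiple Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-label multiple kernel learning (MKL) with the square loss, one convex combination of $p$ kernels is fitted to many labels. We determine how well this combination can be learned from only $m$ linear combinations of the labels. We measure the expected relative error in the learning objective, in the worst case over kernels, regularization parameters and real label matrices. For all $m\ge1$ and $p\ge2$, the optimal error is of order $\ell/m+\sqrt{\ell/m}$, with $\ell=\log(ep/m)$, when $m\le p$, and of order $\sqrt p/m$ when $m>p$. The lower bound allows the combinations to be chosen adaptively. The upper bound uses Gaussian combinations and at most two convex programs, so the same rate governs the transfer of a kernel from $m$ Gaussian labels to unseen ones. We also show that exact minimization on Gaussian combinations, as performed by the semi-infinite linear program (SILP) formulation, can lose a factor $p^{-2}e^{cp/m}$ when $\log p\le m\le cp$.

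## 1 Introduction

Multiple kernel learning selects a kernel from the convex hull of $p$ candidates [2]. Ji, Sun, Jin and Ye [1] proposed to share this choice among all labels of a multi-label problem. They encode the labels in a matrix $H$ through a hypergraph, and compute the weights either exactly, by an SILP, or approximately, by entropy smoothing [3]. In their experiments the shared kernel usually beat kernels learned separately for each label. The approximate weights, introduced for speed, were often slightly better than the exact ones.

Sharing a kernel rests on the premise that each label says something about the kernel the other labels need. We ask how many labels it takes to identify that kernel. The question has a computational form, since each iteration of the method in [1] costs time linear in the number of labels (see also [4]): can $H$ be replaced by a few combinations of its columns? It also has a statistical form: do weights fitted to $m$ random labels serve a new label from the same distribution?

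Replacing $H$ by random combinations amounts to minimizing a randomized trace estimator [5], a common practice in experimental design [6]. Saibaba and Ipsen [7] bound the additive error of such minimizers by covering and chaining arguments. Their sample sizes depend on the magnitudes of the matrices, and their covering bound for a $p$-dimensional ball is linear in $p$. For more general models of tasks, Pentina and Ben-David [8] give transfer bounds in terms of the pseudodimension of the kernel family, and Denevi et al. [9] obtain an additive term of order $1/(\lambda\sqrt m)$ for linear representations with regularization parameter $\lambda$. The logarithmic dependence on $p$ in [10] concerns the number of data points rather than labels.

In this paper, we determine the optimal relative error, up to absolute constants, for every $m$ and $p$. The rate is free of $\lambda$, of the spectra of the kernels, and of the numbers of points and labels. It resembles the rate of convex aggregation [11], with one notable difference. Aggregating $p$ functions eventually has error $p/m$, as a parameter count suggests, whereas learning $p$ kernel weights has error $\sqrt p/m$. The upper bound uses Stein's identity [12], as in the theory of covariance penalties [13]. The square root comes from the symmetry of kernel matrices.

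We further show that the two formulations of [1] can behave very differently. With $\sqrt p$ Gaussian labels, suitably smoothed weights are within a factor $1+o(1)$ of the optimum in expectation on every instance, while the SILP weights can lose a factor $e^{\Omega(\sqrt p)}$. Separations between regularized and exact minimization are known for specially constructed convex losses [14, 15]. Here one occurs for the MKL objective itself.

## 2 Multi-label Kernel Learning from Compressed Labels

Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the Euclidean or Frobenius norm and inner product, and $\Delta$ is the probability simplex in $\mathbb R^p$. Implied constants are absolute unless stated otherwise.

### 2.1 The Objective

Let $K_1,\dots,K_p$ be positive semidefinite $n\times n$ matrices of unit trace, let $\lambda>0$, and let $H\in\mathbb R^{n\times k}$ be nonzero. Put $A_j=I+K_j/\lambda$ and $A_\theta=\sum_j\theta_jA_j$. For any matrix $Y$ with $n$ rows define

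$$F_Y(\theta)=\operatorname{tr}(Y^TA_\theta^{-1}Y),\qquad F=F_H,\qquad F^*=\min_{\theta\in\Delta}F(\theta).\tag{1}$$

The quantity $\lambda F(\theta)$ is the total regularized loss of kernel ridge regression on the columns of $H$. Since

$$\min_Z\ \tfrac14\langle Z,A_\theta Z\rangle-\langle Z,H\rangle=-F(\theta),$$

the SILP of [1, Theorem 2.1] minimizes $F$. The approximate formulation of [1] minimizes $F(\theta)+\mu\sum_j\theta_j\log\theta_j$.

We may allow $A_1,\dots,A_p$ to be arbitrary positive definite matrices. Indeed, scale them by a common factor so that $A_j\succ I$, append to each a diagonal entry at least one so that their traces agree, and append a zero row to $H$. The result has the form above, and the objective changes only by a constant factor. An *instance* therefore consists of $p$ positive definite matrices and a nonzero matrix $H$.

### 2.2 The Minimax Rate

An *$m$-label procedure* knows the $A_j$ and $k$. It chooses $g_1,\dots,g_m\in\mathbb R^k$, possibly adaptively and at random, observes the compressed labels $Hg_i$, and returns $\hat\theta\in\Delta$. Define

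$$\mathcal E(m,p)=\inf_{\text{procedures}}\ \sup_{\text{instances}}\ \frac{\mathbb E F(\hat\theta)-F^*}{F^*},$$

where the supremum includes all $n$ and $k$.

**Theorem 2.1.** *For all $m\ge1$ and $p\ge2$ we have $\mathcal E(m,p)=\Theta(\psi(m,p))$, where $\ell=\log(ep/m)$ and*

$$\psi(m,p)=\begin{cases}\ell/m+\sqrt{\ell/m},&m\le p,\\[2pt] \sqrt p/m,&m>p.\end{cases}\tag{2}$$

*The upper bound is attained with independent standard Gaussian $g_i$, by a procedure that uses only the vectors $Hg_i$ and solves at most two convex programs over $\Delta$.*

Thus the number of labels necessary and sufficient for error $\varepsilon\in(0,1]$ is of order

$$\frac{\log(e+p\varepsilon^2)}{\varepsilon^2}\quad\text{if }\varepsilon\ge p^{-1/2},\qquad\qquad\frac{\sqrt p}{\varepsilon}\quad\text{if }\varepsilon<p^{-1/2}.$$

Gaussian combinations are independent draws of $h\sim N(0,HH^T)$, and $F(\theta)=\mathbb E\,h^TA_\theta^{-1}h$. Hence Eq. (2) is also the minimax rate for learning a kernel from $m$ centered Gaussian labels of unknown covariance, when the kernel is evaluated on a fresh label.

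From now on, $G\in\mathbb R^{k\times m}$ has independent standard Gaussian entries and $Y=HG/\sqrt m$. The obvious procedure solves the SILP with $Y$ in place of $H$. Our second result shows that this can fail badly.

**Theorem 2.2.** *There is a constant $c>0$ with the following property. If $p\ge2$ and $\log p\le m\le cp$, there is an instance with $n,k\le p$ such that, with probability at least $1/2$, every minimizer $\theta$ of $F_Y$ over $\Delta$ satisfies*

$$F(\theta)\ge p^{-2}e^{cp/m}F^*.$$

Sections 3 and 4 prove the upper bound in Theorem 2.1, and Section 5 proves the lower bound. Section 6 proves Theorem 2.2.

## 3 The Smoothed Formulation

Let $\omega$ be continuous on $[0,1]$ and smooth on $(0,1]$, with $\omega''>0$ and $\omega'(0+)=-\infty$. Let $R(\theta)$ equal $\sum_j\omega(\theta_j)$ minus its minimum over $\Delta$, and suppose that $R\le\Lambda$ on $\Delta$. For $a>0$ define

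$$\varphi(Y)=\min_{\theta\in\Delta}e^{aR(\theta)}F_Y(\theta),\tag{3}$$

and denote the minimizer by $\theta(Y)$. The multiplicative form makes it unnecessary to know the scale of $F^*$. We analyze Eq. (3) through the Laplacian of its optimal value with respect to $G$. Put

$$D(G)=\tfrac12\operatorname{tr}\nabla_G^2\,\varphi(HG/\sqrt m).$$

**Lemma 3.1.** *For $Y\ne0$, the function $\log F_Y+aR$ is strictly convex, its minimizer $\theta(Y)$ has positive entries, and $\theta(Y)$ and $\varphi(Y)$ are smooth in $Y$. Moreover,*

$$\mathbb E D=\mathbb E\varphi(Y)\le e^{a\Lambda}F^*.\tag{4}$$

*Proof.* The function $1/F_Y(\theta)=\min\{\langle Z,A_\theta Z\rangle:\langle Z,Y\rangle=1\}$ is positive and concave, so $\log F_Y$ is convex. It is also smooth on all of $\Delta$. The assumptions on $\omega$ give a unique interior minimizer with a nonsingular Hessian, and the implicit function theorem gives smoothness.

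The function $\varphi$ is homogeneous of degree two. Its Hessian is therefore bounded on $Y\neq0$, and its gradient is Lipschitz. Gaussian integration by parts and Euler's identity give $2\mathbb ED=\mathbb E\langle G,\nabla_G\varphi\rangle=2\mathbb E\varphi$. For the inequality, evaluate Eq. (3) at a minimizer of $F$ and use $\mathbb EF_Y(\theta)=F(\theta)$. □

We next bound $D$ from below in terms of $F(\theta(Y))$. Fix $G$ with $Y\ne0$, and write $\theta=\theta(Y)$. For invertible $T$, the substitution $A_j\mapsto TA_jT^T$, $H\mapsto TH$ leaves $F$, $F_Y$ and $D$ unchanged. We may thus use *normalized coordinates*, in which $A_\theta=I$. Then $F(\theta)=\|H\|^2$ and $F_Y(\theta)=\|Y\|^2$.

Put $q_j=\langle A_jY,Y\rangle/\|Y\|^2$. Since $\sum_j\theta_jq_j=1$, the optimality conditions read

$$q_j=1+a\Big(\omega'(\theta_j)-\sum_i\theta_i\omega'(\theta_i)\Big).\tag{5}$$

Let $\mathcal S_Y=\{SY:S=S^T\}$. The next lemma controls one set of weights by their number, and the remaining weights by the curvature of $\omega$.

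**Lemma 3.2.** *Let $J\subseteq\{1,\dots,p\}$, and let*

$$\kappa\ge2+\frac2a\max_{j\notin J}\frac{q_j}{\theta_j\omega''(\theta_j)},$$

*where an empty maximum is zero. In normalized coordinates, there is an orthonormal family $\{U_l\}\subset\mathcal S_Y$ with at most $|J|$ members such that*

$$D\ge e^{aR(\theta)}\Big(\frac{F(\theta)}{1+\kappa/m}-\frac1m\sum_l\|H^TU_l\|^2\Big).\tag{6}$$

*Proof.* Take $X\in\mathbb R^{n\times m}$, and let $\delta$ be the derivative of $\theta(Y)$ in the direction $X$. Put $S=\sum_j\delta_jA_j$ and $\beta=a\langle\nabla R(\theta),\delta\rangle$. Since $\sum_j\delta_j=0$, Eq. (5) gives $\beta=\langle SY,Y\rangle/\|Y\|^2$. We have

$$F_{Y+tX}(\theta+t\delta)=\|Y\|^2+t\big(2\langle X,Y\rangle-\langle SY,Y\rangle\big)+t^2\|X-SY\|^2+O(t^3).$$

Multiply this by the expansion of $e^{aR(\theta+t\delta)}$ and collect the terms in $t^2$. By optimality, the second derivative of $\theta(Y)$ does not contribute to that of $\varphi$. We obtain

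$$\tfrac12e^{-aR(\theta)}\nabla^2\varphi[X,X]=\|X-SY+\beta Y\|^2+\frac{\|Y\|^2}{2}\Big(\beta^2+a\sum_j\omega''(\theta_j)\delta_j^2\Big).\tag{7}$$

To bound this from below, drop the penalties with $j\in J$ and minimize over $\beta$ and all $\delta_j$ as free variables. Let $\mathcal V=\operatorname{span}\{A_jY:j\in J\}$, and define operators on $\mathbb R^{n\times m}$ by

$$N=\frac2{\|Y\|^2}\Big(Y\otimes Y+\sum_{j\notin J}\frac{(A_jY)\otimes(A_jY)}{a\,\omega''(\theta_j)}\Big),\qquad M=(I+N)^{-1},$$

where $(U\otimes U)X=\langle U,X\rangle U$. The minimum equals

$$\min_{U\in\mathcal V}\langle X-U,M(X-U)\rangle=\langle X,(M-M^{1/2}P_0M^{1/2})X\rangle,$$

where $P_0$ is the orthogonal projection onto $M^{1/2}\mathcal V$. The operator $M^{1/2}P_0M^{1/2}$ lies between $0$ and $I$ and has range $M\mathcal V$. It is therefore at most the orthogonal projection onto $M\mathcal V$. Since $MU=U-NMU$ and the range of $N$ lies in $\mathcal S_Y$, we have $M\mathcal V\subseteq\mathcal S_Y$. Let $\{U_l\}$ be an orthonormal basis of $M\mathcal V$.

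Now sum over $X=he_i^T/\sqrt m$, where $h$ ranges over the columns of $H$ and $1\le i\le m$. Write $M_{ii}$ for the $n\times n$ diagonal block of $M$ belonging to column $i$, and similarly for $N$. This gives

$$e^{-aR(\theta)}D\ge\frac1m\sum_i\operatorname{tr}(H^TM_{ii}H)-\frac1m\sum_l\|H^TU_l\|^2.$$

We have $YY^T\preceq\|Y\|^2I$ and $A_jYY^TA_j\preceq q_j\|Y\|^2A_j$. Consequently,

$$\sum_iN_{ii}\preceq2I+(\kappa-2)\sum_{j\notin J}\theta_jA_j\preceq\kappa I.$$

The Schur complement formula gives $M_{ii}\succeq(I+N_{ii})^{-1}$. By operator convexity of the inverse, $\frac1m\sum_iM_{ii}\succeq(1+\kappa/m)^{-1}I$, which proves Eq. (6). □

For $\omega(x)=x\log x$, the optimality conditions show that $\theta(Y)$ solves the approximate formulation of [1] on the labels $Y$, with $\mu=aF_Y(\theta(Y))$. These weights have the following guarantee.

**Lemma 3.3.** *For $\omega(x)=x\log x$ and every $a>0$,*

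$$\mathbb EF(\theta(Y))\le p^a\Big(1+\frac{2(1+1/a+\log p)}m\Big)F^*.$$

*For $a=\min\{1/\log p,\ 1/\sqrt{m\log p}\}$, the expected relative error is $O\big((\log p)/m+\sqrt{(\log p)/m}\big)$.*

*Proof.* Here $\Lambda=\log p$ and $\theta_j\omega''(\theta_j)=1$, and Eq. (5) gives $q_j\le1+a\log p$. Apply Lemma 3.2 with $J=\emptyset$, use $e^{aR}\ge1$, and take expectations using Eq. (4). □

## 4 Attaining the Optimal Rate

Lemma 3.3 has the wrong logarithm when $m$ is close to $p$, and the wrong power of $m$ when $m>p$. To improve it we use a nonempty set $J$. The direct estimate $\|H^TU_l\|^2\le F(\theta)$ in Eq. (6) would cost $|J|/m$. Symmetry gives a better estimate for the observed labels.

**Lemma 4.1.** *If $\{U_l\}\subset\mathcal S_Y$ is an orthonormal family with at most $d$ members, where $d\ge1$, then*

$$\sum_l\|Y^TU_l\|^2\le4\sqrt d\,\|Y\|^2.$$

*Proof.* Let $Y=\sum_i\sigma_iu_iv_i^T$ be a singular value decomposition with $\sigma_1\ge\sigma_2\ge\cdots>0$. For $U=SY\in\mathcal S_Y$, the matrix $Y^TU=Y^TSY$ is symmetric. Its entries with respect to the $v_i$ are $\sigma_i\langle U,u_iv_j^T\rangle$, and its squared norm is at most twice that of its lower triangle. Hence

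$$\sum_l\|Y^TU_l\|^2\le2\sum_i\sigma_i^2\pi_i,\qquad\pi_i=\sum_{j\le i}\sum_l\langle U_l,u_iv_j^T\rangle^2.$$

Bessel's inequality gives both $\pi_i\le i$ and $\sum_i\pi_i\le d$. The indices $i\le\sqrt d$ therefore contribute at most $\sqrt d\|Y\|^2$ to $\sum_i\sigma_i^2\pi_i$. The other indices satisfy $\sigma_i^2\le\|Y\|^2/\sqrt d$, so they also contribute at most $\sqrt d\|Y\|^2$. □

To pass from $Y$ to $H$, we use a standard consequence of Gordon's theorem [16]. For a closed nonempty subset $\mathcal T$ of the unit sphere in $\mathbb R^k$, let $w=\mathbb E\max_{u\in\mathcal T}\langle g,u\rangle$, with $g$ standard Gaussian. The theorem states that, with probability at least $1-e^{-t^2/2}$,

$$\min_{u\in\mathcal T}\|G^Tu\|\ge m/\sqrt{m+1}-w-t.$$

**Lemma 4.2.** *Fix $A_0\succ0$ and put $F_0=\operatorname{tr}(H^TA_0^{-1}H)$. Let $\xi\ge0$ be the least number such that $HH^T\preceq16YY^T+\xi A_0$. Then $\mathbb E\xi\le37F_0/m$.*

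*Proof.* We may assume that $A_0=I$. Put $\rho=5\sqrt{F_0/m}$ and

$$\mathcal T=\{H^Tv/\rho:\ \|v\|\le1,\ \|H^Tv\|=\rho\}.$$

If $\mathcal T$ is empty, then $\xi\le\rho^2$. Otherwise $w\le\|H\|/\rho=\sqrt m/5$. Taking $t=\sqrt m/4$, we find that $\|G^Tu\|\ge\sqrt m/4$ on $\mathcal T$ with probability at least $1-e^{-m/32}$. On this event, every unit vector $v$ satisfies either $\|H^Tv\|<\rho$ or, by scaling, $\|H^Tv\|\le4\|Y^Tv\|$. Thus $\xi\le\rho^2$. Since $\xi\le F_0$ always holds, $\mathbb E\xi\le(25/m+e^{-m/32})F_0\le37F_0/m$. □

Lemma 4.2 requires a matrix $A_0$ that is independent of $Y$. This leads to the two-stage procedure in Table 1. Its second regularizer behaves like the entropy on weights below $1/m$ and flattens out on larger weights.

**Table 1:** The two-stage procedure, using $2m$ Gaussian labels.

- Compute $\theta^0$ from $m$ labels as in Lemma 3.3.
- Set $d=\min\{m,p\}$, $\gamma=\sqrt d/m$ and $A_j'=(1-\gamma)A_j+\gamma A_{\theta^0}$.
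- Set $\omega(x)=x\log\frac{mx}{1+mx}-\frac1m\log(1+mx)$ and $\Lambda=1+\log(1+p/m)$.
- Set $a=1/\sqrt{m\Lambda}$ if $m\le p$, and $a=\gamma$ otherwise.
- With $m$ fresh labels, solve Eq. (3) for the matrices $A_j'$, obtaining $\theta$.
- Return $\hat\theta=(1-\gamma)\theta+\gamma\theta^0$.

*Proof of the upper bound in Theorem 2.1.* If at most $2\log p+2$ labels are allowed, Lemma 3.3 already gives the required order. Changing $m$ by a bounded factor changes $\psi$ by a bounded factor. It thus suffices to show that the procedure in Table 1 has error $O(\psi(m,p))$ for $m\ge\log p$.

Condition on $\theta^0$, and put $A_0=A_{\theta^0}$ and $F_0=F(\theta^0)$. The objective for the matrices $A_j'$ takes the value $F(\hat\theta)$ at $\theta$. By convexity, its minimum is at most $F^*+\gamma F_0$.

The regularizer satisfies

$$\omega'(x)=-\log\Big(1+\frac1{mx}\Big),\qquad\omega''(x)=\frac1{x(1+mx)}.$$

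Since $0\ge\sum_j\omega(\theta_j)\ge p\,\omega(1/p)\ge-\Lambda$, we have $R\le\Lambda$. Eq. (5) and Jensen's inequality give

$$q_j\le1+a\sum_i\theta_i\log\Big(1+\frac1{m\theta_i}\Big)\le1+a\Lambda.$$

If $m\le p$, take $J=\{j:\theta_j>1/m\}$. Outside $J$ we have $\theta_j\omega''(\theta_j)\ge1/2$, so Lemma 3.2 applies with $\kappa=2+4(1/a+\Lambda)$. If $m>p$, take $J=\{1,\dots,p\}$ and $\kappa=2$. In both cases $|J|\le d$.

We have $A_0\preceq A_\theta'/\gamma$. In the coordinates where $A'_\theta=I$, this gives $HH^T\preceq16YY^T+(\xi/\gamma)I$. By Lemma 4.1,

$$\sum_l\|H^TU_l\|^2\le64\sqrt d\,\|Y\|^2+d\xi/\gamma.$$

Substitute this in Eq. (6), and use $e^{aR(\theta)}\|Y\|^2=\varphi(Y)$ and $1\le e^{aR}\le e^{a\Lambda}$. We get

$$\frac{F(\hat\theta)}{1+\kappa/m}\le D+64\gamma\,\varphi(Y)+e^{a\Lambda}\frac{d\xi}{\gamma m}.$$

Since $d/m^2=\gamma^2\le1$, Eq. (4) and Lemma 4.2 yield

$$\mathbb E[F(\hat\theta)\mid\theta^0]\le\Big(1+\frac\kappa m\Big)e^{a\Lambda}\big[(1+64\gamma)(F^*+\gamma F_0)+37\gamma F_0\big].\tag{8}$$

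For $m\ge\log p$, Lemma 3.3 gives $\mathbb EF_0=O(F^*)$, and we have $\Lambda=O(m)$. The quantities $\kappa/m$, $a\Lambda$ and $\gamma$ are then bounded, so the expected relative error is $O(\kappa/m+a\Lambda+\gamma)$. This is $O(\sqrt{\Lambda/m})=O(\sqrt{\ell/m})$ for $m\le p$, and $O(\sqrt p/m)$ for $m>p$. □

## 5 Lower Bounds for Arbitrary Procedures

In this section we take $A_j=K_j+\lambda I$, where the $K_j$ are $r\times r$ kernels of unit trace, and let $\lambda\to0$. A construction with fewer than $p$ kernels is completed by repeating a kernel. We first remove the adaptivity.

**Lemma 5.1.** *Let $H=T\Gamma$, where $T$ is a random positive definite matrix and $\Gamma\in\mathbb R^{r\times k}$ is an independent standard Gaussian matrix with $k>m$. Any $m$-label procedure can be simulated by one whose observations, given $T$, are independent $N(0,T^2)$ vectors. Moreover,*

$$\mathbb EF_H(\hat\theta)\ge(k-m)\,\mathbb EF_T(\hat\theta).$$

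*Proof.* By linearity, we may assume that the queries are orthonormal. By rotation invariance and induction, the restriction of $\Gamma$ to the orthogonal complement of the past queries is standard Gaussian, conditionally on $T$ and on the history. This proves the first claim. At the end, $k-m$ orthonormal directions remain unobserved. Each contributes $F_T(\hat\theta)$ to the conditional expectation of $F_H(\hat\theta)$. □

The next lemma converts uncertainty about $T$ into error in the objective.

**Lemma 5.2.** *Let $T$ take finitely many positive definite values in the convex hull of the $K_j$. Given $m$ independent observations from $N(0,T^2)$, let $T'$ be an independent draw from the posterior distribution of $T$. If $\operatorname{tr}(K_j(T-T')^2)\le v$ always holds for all $j$, where $v>0$, then*

$$\mathcal E(m,p)\ge\frac{(\mathbb E\|T-T'\|^2)^2}{4v}.\tag{9}$$

*Proof.* For every symmetric $Z$ we have $F_T(\theta)\ge2\operatorname{tr}(TZ)-\operatorname{tr}(A_\theta Z^2)$. Use $Z=I+\eta(T-T')$ for $T$ and $Z=I-\eta(T-T')$ for $T'$. Since $T$, $T'$ and the $K_j$ have unit trace,

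$$\tfrac12\big(F_T(\theta)+F_{T'}(\theta)\big)\ge1+\eta\|T-T'\|^2-\eta^2v-o(1)$$

as $\lambda\to0$, uniformly in $\theta$. The pairs $(T,\hat\theta)$ and $(T',\hat\theta)$ have the same law. Hence $\mathbb EF_T(\hat\theta)$ is at least the expectation of the right side.

On the other hand, the weights that represent $T$ show that $\mathbb E\min_\theta F_H(\theta)\le k$ in Lemma 5.1. A procedure with error at most $\varepsilon$ on every instance thus satisfies $(1+\varepsilon)k\ge(k-m)\mathbb EF_T(\hat\theta)$. Let $k\to\infty$ and $\lambda\to0$, and optimize over $\eta$. □

We also need a bound on the Kullback–Leibler divergence. If $B$ is symmetric with eigenvalues $x_i\in[-1/2,1/2]$, then

$$\mathrm{KL}\big(N(0,(I+B)^2)\,\|\,N(0,I)\big)=\sum_i\Big(x_i+\frac{x_i^2}2-\log(1+x_i)\Big)\le2\|B\|^2.\tag{10}$$

*Proof of the lower bound in Theorem 2.1.* We use three families of kernels.

**Two kernels.** Let $K_j=e_je_j^T$ for $j=1,2$. Let $T=\frac12\operatorname{diag}(1+\sigma\delta,1-\sigma\delta)$, where $\sigma$ is a uniform sign and $\delta=1/(8\sqrt m)$. By Eq. (10) and Pinsker's inequality, each of the two laws of the observations is within total variation distance $1/4$ of the law for $\delta=0$. Thus $\Pr(T'\ne T)\ge1/4$. Eq. (9) with $v=\delta^2$ gives $\mathcal E\ge\delta^2/16=\Omega(1/m)$. This settles bounded $p$, and we assume below that $p$ is sufficiently large.

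**Edge kernels.** Take integers $t\ge1$ and $b\ge128$ with $2t^2b^2\le p$. Split $r=2tb$ vertices into two sides, each consisting of $t$ groups of size $b$. The kernels are $e_ue_u^T$ for all vertices $u$, and $\frac12(e_u+e_w)(e_u+e_w)^T$ for all $u,w$ on opposite sides. There are at most $p$ of them.

Join each left group to each right group by an independent uniform perfect matching. The resulting graph is $t$-regular and has $N=t^2b$ edges. Let $B$ be its adjacency matrix, and put

$$\delta^2=\min\Big\{\frac1{4t^2},\frac{\log b}{64m}\Big\},\qquad T=\frac{I+\delta B}r.$$

This matrix is positive definite and has unit trace. It lies in the convex hull of the kernels, since

$$rT=(1-\delta t)I+\delta\sum_{\text{edges }uw}(e_u+e_w)(e_u+e_w)^T.$$

A uniform matching contains $j$ prescribed edges with probability at most $(b-j)!/b!\le(e/b)^j$. The random graph therefore shares at least $N/2$ edges with any fixed $N$-edge graph with probability at most $2^N(e/b)^{N/2}\le b^{-N/4}$. By Eq. (10), the mutual information between $T$ and the observations is at most $4m\delta^2N$. Fano's inequality for approximate recovery [17] shows that the graphs of $T$ and $T'$ share at least $N/2$ edges with probability at most

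$$\frac{4m\delta^2N+\log2}{(N/4)\log b}\le\frac12.$$

Otherwise their adjacency matrices satisfy $\|B-B'\|^2\ge2N$. Hence $\mathbb E\|T-T'\|^2\ge\delta^2N/r^2$.

Each column of $B-B'$ has squared norm at most $2t$, and columns from opposite sides are orthogonal. We can thus take $v=2t\delta^2/r^2$ in Eq. (9), which gives

$$\mathcal E(m,p)\ge\frac{\delta^2t}{32}=\frac1{32}\min\Big\{\frac1{4t},\frac{t\log b}{64m}\Big\}.\tag{11}$$

Let $t_1=\lfloor\sqrt{p/2}/128\rfloor$, and for $t\le t_1$ take $b=\lfloor\sqrt{p/2}/t\rfloor$. If $m>p$, the choice $t=t_1$ gives $\mathcal E=\Omega(\sqrt p/m)$. If $m\le p$, choose $t=\min\{t_1,\lceil\sqrt{m/\ell}\,\rceil\}$. Then $t=\Theta(\max\{1,\sqrt{m/\ell}\})$. Also $b\ge128$ and $b=\Omega(\sqrt{p/m})$, so $\log b=\Omega(\ell)$. Eq. (11) gives $\mathcal E=\Omega(\min\{1,\sqrt{\ell/m}\})$. This is the required bound whenever $\ell=O(m)$.

**A net of directions.** It remains to treat the case $r\ge32m$, where now $r=\lfloor\log_5p\rfloor$. Take the kernels $xx^T$, where $x$ ranges over a $1/2$-net of the unit sphere in $\mathbb R^r$ with at most $5^r$ points. The convex hull of the net contains the ball of radius $1/2$. Since $(\mathbb Ex)(\mathbb Ex)^T\preceq\mathbb Exx^T$, every positive semidefinite $W$ of unit trace satisfies $W/4\preceq\sum_j\theta_jK_j$ for some $\theta\in\Delta$.

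Let $H$ be a standard Gaussian $r\times2m$ matrix, and take $W$ proportional to the projection onto its range. Then $F^*\le8m\|H\|^2$, so $\mathbb EF^*\le16m^2r$. Lemma 5.1 with $T=I$ gives

$$\mathbb EF(\hat\theta)\ge m\,\mathbb E\operatorname{tr}A_{\hat\theta}^{-1}\ge\frac{mr^2}{1+\lambda r}.$$

Letting $\lambda\to0$, we obtain $\mathcal E\ge r/(16m)-1\ge r/(32m)=\Omega(\psi)$. □

## 6 The SILP Formulation on Compressed Labels

We construct kernels for which exact minimization selects a sequence of signs. These signs nearly cancel one of the labels on the observed sample. The resulting matrix $A_\theta$ is almost singular in a direction that the full label matrix needs.

Let $M=c_0m$, where $c_0$ is a large absolute integer, and put $c=1/(8c_0)$. Assume that $\log p\le m\le cp$. Let $L=\lfloor p/(2M)\rfloor-1\ge p/(4M)$ and $N=(L+1)M\le p/2$. Split $\{1,\dots,N\}$ into groups $I_1,\dots,I_{L+1}$ of size $M$, and write $\mathcal I=I_1\cup\dots\cup I_L$. With $\alpha=\sqrt{2/\pi}$ and $r_l=(3/4)^{l-1}\sqrt M$, set

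$$s_j=\frac{r_l}{2\alpha M}\quad(j\in I_l,\ l\le L),\qquad s_j=s:=\frac{2r_{L+1}}M\quad(j\in I_{L+1}).$$

Take $k=N+1$, and denote the rows of $G$ by $y_0,\dots,y_N\in\mathbb R^m$. Starting from $\rho_1=y_0$, define for $l\le L$

$$\sigma_j=\operatorname{sign}\langle y_j,\rho_l\rangle\quad(j\in I_l),\qquad\rho_{l+1}=\rho_l-\sum_{j\in I_l}s_j\sigma_jy_j.$$

Almost surely, all these inner products are nonzero.

**Lemma 6.1.** *With probability at least $3/4$, there is $t^\circ\in[-1,1]^N$ that agrees with $\sigma$ on $\mathcal I$ and satisfies $\sum_js_jt_j^\circ y_j=y_0$.*

*Proof.* By Markov's inequality, $\|\rho_1\|\le r_1$ except with probability $1/c_0$. Given $\rho_l$, write

$$\frac1M\sum_{j\in I_l}\sigma_jy_j=\alpha\frac{\rho_l}{\|\rho_l\|}+\zeta.$$

The component of $\zeta$ along $\rho_l$ is a centered average of $M$ absolute values of standard Gaussians. Its orthogonal component is $N(0,I_{m-1}/M)$. For large $c_0$, Gaussian concentration gives $\|\zeta\|\le\alpha/2$ except with probability $3e^{-c'M}$, where $c'>0$ is absolute. In that case, $\|\rho_l\|\le r_l$ implies

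$$\|\rho_{l+1}\|\le\big|\|\rho_l\|-r_l/2\big|+r_l/4\le r_{l+1}.$$

For the last group, consider $\min_{\|x\|=1}\sum_{j\in I_{L+1}}|\langle y_j,x\rangle|$. By symmetrization and contraction [18], its mean is at least $\alpha M-2\sqrt{Mm}$. It is a $\sqrt M$-Lipschitz function of the $y_j$, so it is at least $M/2$ except with probability $e^{-c'M}$. In that case, the convex set $\{s\sum_{j\in I_{L+1}}t_jy_j:|t_j|\le1\}$ contains the ball of radius $sM/2=r_{L+1}$, and hence contains $\rho_{L+1}$.

The total failure probability is at most $1/c_0+3pe^{-c'M}$. Since $M\ge c_0\log p$, this is at most $1/4$ for large $c_0$. □

*Proof of Theorem 2.2.* Let $\eta,\nu>0$ be small, and put $\tau_l=\eta^{L+l}$. Index the coordinates of $\mathbb R^{L+1}$ by $0,\dots,L$. Let $u=(1,\tau_1,\dots,\tau_L)$. Define $b_j\in\mathbb R^{L+1}$ by $b_{j,0}=s_j$ and, for $1\le l\le L$,

$$b_{j,l}=\begin{cases}\tau_ls_j,&j\in I_1\cup\dots\cup I_{l-1},\\ \tau_l\eta,&j\in I_l,\\ 0,&\text{otherwise.}\end{cases}$$

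In $\mathbb R^N\oplus\mathbb R^{L+1}$, let $H$ have the columns $(0,u),(e_1,0),\dots,(e_N,0)$. With $V_0=\operatorname{diag}(s^2,1,\dots,1)$, use the $2N$ matrices

$$A_{j,\pm}=(e_j,\pm b_j)(e_j,\pm b_j)^T+\operatorname{diag}(\nu I_N,V_0),$$

repeating one of them if $2N<p$. Fix $G$ in the event of Lemma 6.1. Until the last paragraph, constants in $O(\cdot)$ may depend on $G$, $m$ and $p$.

**The objective for $\nu=0$.** Put $w_j=\theta_{j,+}+\theta_{j,-}$ and $t_j=(\theta_{j,+}-\theta_{j,-})/w_j$. The objective is infinite if some $w_j=0$. Otherwise, taking a Schur complement gives

$$mF_Y(\theta)=\sum_j\frac{\|y_j\|^2}{w_j}+\operatorname{tr}(X^TV^{-1}X),\tag{12}$$

where

$$X=uy_0^T-\sum_jt_jb_jy_j^T,\qquad V=V_0+\sum_jw_j(1-t_j^2)b_jb_j^T.$$

Let $Q(t)$ be the sum of the squared norms of rows $1,\dots,L$ of $X$. It is convex and depends only on the $t_j$ with $j\in\mathcal I$. At $t=t^\circ$, row $0$ of $X$ vanishes, and $V$ differs from the identity only in entry $(0,0)$. Taking also $w_j\propto\|y_j\|$ gives Eq. (12) the value $(\sum_j\|y_j\|)^2+Q(\sigma)$.

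**Every minimizer selects the signs $\sigma$.** At $t=\sigma$, row $l$ of $X$ is $\tau_l(\rho_l+O(\eta))$. Since $\tau_{l+1}^2=\eta^2\tau_l^2$, for $j\in I_l$ with $l\le L$ we have

$$\partial_jQ(\sigma)=-2\tau_l^2\eta\big(\langle y_j,\rho_l\rangle+O(\eta)\big).$$

Put $x=\sum_{j\in\mathcal I}|t_j-\sigma_j|$. For small $\eta$, convexity gives $Q(t)\ge Q(\sigma)+c_G\eta^{4L+1}x$, with $c_G>0$.

Deleting coordinate $0$ from $X$ and $V$ cannot increase $\operatorname{tr}(X^TV^{-1}X)$. Since $1-t_j^2\le2|t_j-\sigma_j|$ for $j\in\mathcal I$, the remaining block of $V$ is at most $(1+O(\tau_1^2)x)I$. Using the Cauchy–Schwarz inequality on the first term of Eq. (12), we obtain

$$mF_Y(\theta)\ge\Big(\sum_j\|y_j\|\Big)^2+\frac{Q(\sigma)+c_G\eta^{4L+1}x}{1+O(\tau_1^2)x}.$$

We have $\tau_1^2Q(\sigma)=O(\eta^{4L+4})$. For small $\eta$, the fraction therefore exceeds $Q(\sigma)$ whenever $x>0$. Thus every minimizer has $t_j=\sigma_j$ on $\mathcal I$.

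**The error on the full labels.** Let $f_0$ be the unit vector of coordinate $0$, and put $z=(-\sum_{j\in\mathcal I}\sigma_js_je_j,\ f_0)$. This vector is orthogonal to $(e_j,\sigma_jb_j)$ for $j\in\mathcal I$. Its inner product with $(e_j,\pm b_j)$ is $\pm s$ for $j\in I_{L+1}$. Hence every minimizer for $\nu=0$ satisfies $z^TA_\theta z\le2s^2$.

As $\nu$ decreases to zero, the continuous objectives increase pointwise to the objective for $\nu=0$. All limit points of their minimizers are consequently minimizers for $\nu=0$. For small $\nu$, every minimizer thus has $z^TA_\theta z\le3s^2$. Since $\|H^Tz\|\ge1$ and $M\ge12$,

$$F(\theta)\ge\frac{\|H^Tz\|^2}{z^TA_\theta z}\ge\frac1{3s^2}\ge(16/9)^L\ge e^{cp/m}.$$

For comparison, the choice $w_j=1/N$ and $t=0$ gives $F^*\le N^2+u^TV^{-1}u$. As $\eta\to0$, the last term tends to $(s^2+\sum_js_j^2/N)^{-1}\le8N/\pi$. Thus $F^*\le N^2+3N\le p^2$ for small $\eta$.

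Finally, the required smallness of $\eta$, and then of $\nu$, depends on $G$. We can fix deterministic values, first of $\eta$ and then of $\nu$, at a loss of at most $1/8$ in probability each. The conclusion then holds with probability at least $1/2$. □

Theorem 2.2 shows that the SILP needs $\Omega(p/\log p)$ Gaussian labels before a constant approximation ratio is guaranteed for all larger samples. This is tight up to the logarithm. Indeed, Lemma 3.2 with $\omega(x)=x\log x$ and $J=\{1,\dots,p\}$ gives $D\ge(1-(p+2)/m)F(\theta)$ for $m>p+2$. As $a\to0$, the weights converge to the exact minimizer of $F_Y$ with the largest entropy. By Eq. (4) and bounded convergence, that minimizer has expected ratio at most $m/(m-p-2)$.

## 7 Conclusions and Future Work

We have determined, for all $m$ and $p$ and up to absolute constants, the minimax error of square-loss multi-label MKL from $m$ compressed labels. The rate changes at $m\approx\log p$ and at $m\approx p$, after which it is $\sqrt p/m$. Smoothing has a statistical role as well as a computational one, since the exact formulation can be exponentially worse on the same labels.

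The guarantees concern the objective in Eq. (1) on a fixed set of points, and do not directly bound classification scores. The minimax lower bound uses general real label matrices, so matrices from sparse hypergraphs may allow better rates. The upper bound uses the Gaussian law in Lemmas 3.1 and 4.2. We leave open whether the same rate holds for random sign combinations, and whether the logarithmic gap for the SILP can be closed.
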